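# A short proof of sound and complete causal identification with local background knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** When there are latent confounders, observational data determine causal relations only up to a partial ancestral graph, and background knowledge can remove part of the remaining uncertainty. Wang, Qin and Zhou proved that a small set of orientation rules finds every identifiable mark when the knowledge is *local*. Their proof analyzes an auxiliary algorithm, and both uses and adapts Zhang's long proof of the completeness of the FCI algorithm. In this paper, we give a short proof of the full theorem that needs neither. We show that every vertex order satisfying two simple conditions yields a maximal ancestral graph consistent with the data and the knowledge, and that such orders realize both values of every undetermined mark. The only results we import are the standard criteria for maximality and for Markov equivalence. The completeness of the FCI rules without selection bias follows as a special case.

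*Keywords:* Causal discovery; Background knowledge; Latent variables; Partial ancestral graph; Elimination order

## 1. Introduction

Causal discovery aims to learn a graph of causal relations from data [1]. If some common causes are unobserved, the relations among the observed variables are described by a *maximal ancestral graph* (MAG) [2]. Conditional independences determine a MAG only up to Markov equivalence. The marks common to an equivalence class form a *partial ancestral graph* (PAG), which the FCI algorithm computes with the rules of Zhang [3].

Experiments or experts may supply further marks, called *background knowledge* (BK). These can force yet other marks, which raises the question of *which marks are determined by the PAG and the BK together*. Wang, Qin and Zhou [4, Theorem 2] (see also [5]) answered it, in the absence of selection bias, for *local* BK, which reveals all the marks at some vertices. They proved that Zhang's rules, with one rule replaced and one added, are sound and complete.

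Their proof incorporates the BK one vertex at a time by an auxiliary algorithm. Fifteen lemmas show that each round preserves five properties, and a separate argument shows that the rules simulate the algorithm. The induction starts from the completeness of FCI. Moreover, the step showing that an edge $A\circ\!\!\to B$ can be bi-directed is obtained by carrying over Lemmas B.1–B.18 and the proof of Theorem 3 of [3].

In this paper, we work directly with the final graph. Given an order of the vertices, we turn each circle into a tail if it lies at the earlier end of its edge, and into an arrowhead otherwise. Completeness then reduces to finding a suitable order in which one given vertex precedes another, and this can be done greedily. Our contributions are twofold:

(1) We give a short proof of the theorem of Wang, Qin and Zhou, with no additional assumption. One construction provides all the required MAGs, and there is no auxiliary algorithm or induction over the vertices with BK.

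(2) We use no lemma of [3] or [4]. Taking the BK to be empty thus gives a short proof of Zhang's completeness theorem in the absence of selection bias.

**Related works.** Meek [7] found complete rules for BK when there are no latent variables. With latent variables and no BK, Ali et al. [8] proved completeness for arrowheads and Zhang [3] for all marks. Andrews et al. [9] treated tiered BK. Wang, Du and Zhou [10] extended the approach of [4] to selection variables, which we do not consider. Further rules and partial completeness results for non-local BK appear in [11–14], and Wang and Zhou [14] recently showed that the general problem is NP-hard. We know of no earlier proof of the local theorem that avoids the completeness of FCI.

Several of our ingredients have precedents.

- Proposition 2 is a form of the *balanced* property of [3,4,8]. We follow [8] in proving it by induction on the moment an arrowhead is placed.
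- Statement (C4) below is a version of [6, Lemma 3.10], and shortcutting collider paths is a standard device [6,15].
- Our orders are the analogue for ancestral graphs of the sink elimination of Dor and Tarsi [16].
- Lemma 2 adapts ideas about simplicial vertices, partition refinement and convexity in chordal graphs [17–19]. Its *crossings* are close to the *unbridged paths* of [11], which come from the *bridged* condition of [4].

## 2. Preliminary

Graphs are finite, with at most one edge between two vertices. Each end of an edge carries a *mark*: a tail, an arrowhead or a circle. The symbol $\ast$ stands for any mark, and $A\circ\!\!-\!\!\circ B$ is a *circle edge*. We write $A\sim B$ if $A$ and $B$ are adjacent. *Nonadjacent* always means distinct and not adjacent.

A *walk* may repeat vertices and a *path* may not. A consecutive triple $\langle A,B,C\rangle$ is *unshielded* if $A$ and $C$ are nonadjacent, and is a *collider* if $A\ast\!\!\to B\leftarrow\!\!\ast C$. A walk is *uncovered* if all its consecutive triples are unshielded. It is *possible directed* if none of its edges has an arrowhead at its first end or a tail at its second end. A *collider path* is a path whose consecutive triples are all colliders. A path $\langle Q_0,\dots,Q_m,X,Y\rangle$ with $m\ge1$ is *discriminating* if $Q_0$ and $Y$ are nonadjacent and each of $Q_1,\dots,Q_m$ is a collider on the path and a parent of $Y$.

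A graph with edges $\to$ and $\leftrightarrow$ is *ancestral* if $A\ast\!\!\to B$ never occurs together with a directed path from $B$ to $A$. A set $\mathbf Z$ not containing $A$ or $B$ *m-separates* them if every path between them has a non-collider in $\mathbf Z$ or a collider with no descendant in $\mathbf Z$. Here a vertex counts as its own descendant and ancestor. An *inducing path* is a collider path on which each interior vertex is an ancestor of an endpoint.

A *MAG* is an ancestral graph in which any two nonadjacent vertices can be m-separated. As in [4], there is no selection bias, so MAGs have no undirected edges. Two MAGs are *Markov equivalent* if they have the same m-separations. The *PAG* $\mathcal P$ of an equivalence class shows the marks shared by all its members and has circles elsewhere.

The *colliders with order* of a MAG are defined recursively. Every unshielded collider has order. If the last triple of a discriminating path is a collider and all its other triples are colliders with order, then the last triple, read in either direction, has order.

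We use exactly two results from the literature.

**Fact 1** (Richardson and Spirtes [2, Theorem 4.2]). *For nonadjacent vertices $A,B$ of an ancestral graph, the following are equivalent: some set m-separates them; the set of ancestors of $A$ or $B$, with $A$ and $B$ removed, m-separates them; no inducing path joins them.*

**Fact 2** (Ali, Richardson and Spirtes [6, Theorem 3.7]). *Two MAGs are Markov equivalent if and only if they have the same adjacencies and the same colliders with order.*

## 3. Sound and complete rules

We state the results in Section 3.1 and prove them in Section 3.2.

**Definition 1** (local BK [4]). Let $\mathbf S$ be a set of vertices of a PAG $\mathcal P$. *Local BK regarding $\mathbf S$* assigns an arrowhead or a tail to every circle of $\mathcal P$ at a vertex of $\mathbf S$, and to no other circle.

Let $\mathcal K$ be the set of MAGs in the class of $\mathcal P$ that have the assigned marks. As in [4], the BK is assumed correct, which means that $\mathcal K\neq\emptyset$. We fix one $\mathcal M\in\mathcal K$ throughout.

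### 3.1. Our results

Zhang's rules $\mathcal R_0$–$\mathcal R_4$ and $\mathcal R_8$–$\mathcal R_{10}$ are listed in Appendix A. The *orientation rules* of [4] are $\mathcal R_1$–$\mathcal R_3$, $\mathcal R_8$–$\mathcal R_{10}$ and the following two.

- $\mathcal R_4'$: A discriminating path $\langle Q_0,\dots,Q_m,X,Y\rangle$ with $X\circ\!\!-\!\!\ast Y$ yields $X\to Y$.
- $\mathcal R_{11}$: An edge $A-\!\!\circ B$ yields $A\to B$.

To avoid assuming anything about the structure of PAGs, we treat learning the PAG and incorporating the BK as one process.

**Definition 2** (closure). A *derivation* starts from the adjacencies of $\mathcal M$, with every mark a circle, and applies $\mathcal R_0$. Each later step either copies from $\mathcal M$ a mark at a vertex of $\mathbf S$, or applies one of $\mathcal R_1$–$\mathcal R_4$, $\mathcal R_8$–$\mathcal R_{11}$. A *closure* is a derived graph that no step can change.

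**Proposition 1.** *Every mark placed in a derivation is shared by all MAGs in $\mathcal K$. Once all the non-circle marks of $\mathcal P$ are present, $\mathcal R_4$ acts exactly as $\mathcal R_4'$.*

From now on $H$ is a closure, and marks refer to $H$ unless another graph is named. By Proposition 1 and $\mathcal R_{11}$, every tail of $H$ lies on a directed edge. We write

$$A\rightsquigarrow B\quad\text{if}\quad A\to B\ \text{ or }\ A\circ\!\!-\!\!\ast B .$$

For adjacent $A$ and $B$, exactly one of $A\rightsquigarrow B$ and $B\ast\!\!\to A$ holds. The possible directed walks are the walks along $\rightsquigarrow$, and $A\rightsquigarrow B\rightsquigarrow A$ means $A\circ\!\!-\!\!\circ B$.

The proof of completeness has three parts. The first is a transitivity property.

**Proposition 2.** *If $U_0\rightsquigarrow U_1\rightsquigarrow\cdots\rightsquigarrow U_k$ and $U_0\sim U_k$, then $U_0\rightsquigarrow U_k$.*

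The second part turns vertex orders into MAGs.

**Definition 3** (admissible order). A total order $\prec$ of the vertices is *admissible* if

- (O1) $A\to B$ implies $A\prec B$;
- (O2) for every $A$, the vertices $B\prec A$ with $A\circ\!\!-\!\!\ast B$ are pairwise adjacent.

The graph $H_\prec$ is obtained from $H$ by replacing the circle at $A$ on each edge $A\circ\!\!-\!\!\ast B$ with a tail if $A\prec B$, and with an arrowhead if $B\prec A$.

**Proposition 3.** *If $\prec$ is admissible, then $H_\prec\in\mathcal K$.*

The third part shows that there are enough admissible orders.

**Proposition 4.** *If $A\circ\!\!-\!\!\ast B$, then some admissible order has $A\prec B$ and another has $B\prec A$.*

**Example 1.** Let $\mathcal P$ have vertices $A,B,C,D$, with a circle edge between every pair except $B,D$. Suppose the BK regarding $C$ puts arrowheads at $C$ on its edges with $A$ and $B$, and a tail on its edge with $D$. The rules give $C\to D$ and $A\to D$, and leave $A\circ\!\!\to C$, $B\circ\!\!\to C$ and $A\circ\!\!-\!\!\circ B$. The admissible order $B,A,C,D$ gives $A\to C$, $B\to C$, $B\to A$. The admissible order $C,A,B,D$ gives $A\leftrightarrow C$, $B\leftrightarrow C$, $A\to B$. These two MAGs realize both values of all four circles.

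Together the propositions give the main theorem.

**Theorem 1** (Wang, Qin and Zhou [4, Theorem 2]). *Incorporate correct local BK into a PAG $\mathcal P$, and apply the orientation rules in any order until none applies. Then every arrowhead and tail of the resulting graph is shared by all MAGs in $\mathcal K$. Every remaining circle is a tail in one MAG of $\mathcal K$ and an arrowhead in another.*

**Discussion.** Locality matters only in the proof of Proposition 2, through the fact that no circle remains at a vertex of $\mathbf S$. It cannot be dropped there. Suppose that in Example 1 we are told only $B\circ\!\!\to C$, as in [13, Fig. 1]. The rules then leave $C\circ\!\!-\!\!\circ A\circ\!\!-\!\!\circ B$, so transitivity fails, and they miss the invariant tail of $A\to D$.

### 3.2. Proofs for Section 3.1

#### 3.2.1. Proof of Proposition 1

Let $\mathcal M'\in\mathcal K$. By Fact 2, $\mathcal R_0$ marks exactly the unshielded colliders of $\mathcal M'$. Suppose that $\mathcal M'$ has all the marks placed so far, and consider the next step.

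Copied marks and $\mathcal R_{11}$ are clearly correct, and $\mathcal R_2$ and $\mathcal R_8$ follow from the ancestral property. An unshielded triple that is not a collider in the current graph is not one in $\mathcal M'$. This gives $\mathcal R_1$. It also gives $\mathcal R_3$, since there $D$ is a parent of $A$ or $C$ in $\mathcal M'$, and the ancestral property applies.

For the same reason, an uncovered possible directed path is directed in $\mathcal M'$ as soon as its first edge is. In $\mathcal R_9$, an arrowhead at $A$ on the edge $AB$ would force $A\to U$, and so make $A$ an ancestor of $B$, which is impossible. In $\mathcal R_{10}$, one of $A\to U$ and $A\to U'$ holds in $\mathcal M'$, so $A$ is an ancestor of $B$. Thus both rules are correct.

For $\mathcal R_4$, let $\mathbf Z$ be any set that m-separates $Q_0$ and $Y$. It contains $Q_1,\dots,Q_m$, because if $Q_j$ were the first one missing, $\langle Q_0,\dots,Q_j,Y\rangle$ would not be blocked. Hence $X$ is a collider on the discriminating path in $\mathcal M'$ if and only if $X\notin\mathbf Z$. As $X\ast\!\!\to Q_m\to Y$, the ancestral property gives $Q_m\leftrightarrow X\leftrightarrow Y$ in the collider case and $X\to Y$ otherwise.

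In the collider case, we have just seen that $X$ lies in no set that m-separates $Q_0$ and $Y$. By Fact 1, $X$ is then not an ancestor of $Y$ in any MAG of the equivalence class, so $\mathcal P$ has $Y\ast\!\!\to X$. Since $\mathcal R_4$ requires $X\circ\!\!-\!\!\ast Y$, this case cannot arise once the marks of $\mathcal P$ are present. □

#### 3.2.2. Proof of Proposition 2

We first record what it means for $H$ to be closed under the rules.

**Lemma 1.** *The following hold in $H$.*

- (C1) *If $A\ast\!\!\to B\rightsquigarrow C$ and $A,C$ are nonadjacent, then $B\to C$.*
- (C2) *If $A\to B\ast\!\!\to C$ or $A\ast\!\!\to B\to C$, and $A\sim C$, then $A\ast\!\!\to C$.*
- (C3) *If $A\ast\!\!\to B\leftarrow\!\!\ast C$, the triple $\langle A,D,C\rangle$ is an unshielded non-collider of $\mathcal M$, and $D\sim B$, then $D\ast\!\!\to B$.*
- (C4) *Let $\langle X_0,\dots,X_k\rangle$ be a collider path with $X_0\ast\!\!\to X_1$, and let $Y$ be nonadjacent to $X_0$. If $X_i\rightsquigarrow Y$ for all $i\geq1$, then $X_i\to Y$ for all $i\ge1$.*
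- (C5) *An uncovered walk of circle edges is a path without chords.*

**Proof.** (C1) is $\mathcal R_1$. (C2) follows from $\mathcal R_2$ and the ancestral property of $\mathcal M$.

In (C3), the conclusion holds in $\mathcal M$, so $\mathcal R_3$ gives it in $H$ if both marks at $D$ on the triple are circles. Otherwise one of these marks is a tail, directly or by (C1), and (C2) applies.

In (C4), $X_1\to Y$ by (C1). Inductively, $\langle X_0,\dots,X_i,Y\rangle$ is discriminating for $i\ge2$, so $\mathcal R_4$ excludes $X_i\circ\!\!-\!\!\ast Y$.

If (C5) fails, take two nonconsecutive terms of the walk that are equal or adjacent and are as close as possible. They are at least three steps apart. They are not equal, or a closer pair would be adjacent. So they close a chordless cycle of length at least four. A vertex with no child on this cycle in $\mathcal M$ is an unshielded collider, which $\mathcal R_0$ has marked. But every vertex of the cycle meets a circle edge of the cycle. □

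**Proof of Proposition 2.** The case $k=2$ is equivalent to the following statement.

$$A\ast\!\!\to B\rightsquigarrow C\ \text{ and }\ A\sim C\quad\Longrightarrow\quad A\ast\!\!\to C. \tag{1}$$

We prove (1) by induction on the moment at which the arrowhead of $A\ast\!\!\to B$ was placed. All marks are still read in the final graph $H$. We regard $\mathcal R_4$ as placing its new arrowheads in the order $X\ast\!\!\to Y$, $Y\ast\!\!\to X$, $Q_m\ast\!\!\to X$. The first and the third are then instances of $\mathcal R_2$, through $X\ast\!\!\to Q_m\to Y$ and $Q_m\to Y\ast\!\!\to X$.

If $B\to C$, then (C2) applies. So let $B\circ\!\!-\!\!\ast C$. Then $B\notin\mathbf S$, so the arrowhead was placed by a rule. By (C1) and (C2), every vertex $D$ satisfies

$$D\ast\!\!\to B\ \Longrightarrow\ D\sim C,\qquad\qquad D\to B\ \Longrightarrow\ D\rightsquigarrow C. \tag{2}$$

We go through the rules that place arrowheads, using (2) throughout.

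*Rule $\mathcal R_0$.* Here $A\ast\!\!\to B\leftarrow\!\!\ast D$ is unshielded. If $\langle A,C,D\rangle$ were a non-collider of $\mathcal M$, (C3) would give $C\ast\!\!\to B$. So it is a collider, and $\mathcal R_0$ gives $A\ast\!\!\to C$.

*Rule $\mathcal R_1$.* Here $D\ast\!\!\to A\to B$ with $D,B$ nonadjacent, and $A\rightsquigarrow C$. If $D,C$ are nonadjacent, then $A\to C$ by (C1). Otherwise $D\ast\!\!\to C$ by induction. As $C\to B$ does not hold, (C1) gives $B\ast\!\!\to C$, and (C2) gives $A\ast\!\!\to C$.

*Rule $\mathcal R_2$.* If the premise was $A\to D\ast\!\!\to B$, then $D\ast\!\!\to C$ by induction, and (C2) applies. If it was $A\ast\!\!\to D\to B$, then $D\rightsquigarrow C$, and induction applies to $A\ast\!\!\to D$.

*Rule $\mathcal R_3$.* Here $D\ast\!\!\to B\leftarrow\!\!\ast D'$, and $\langle D,A,D'\rangle$ is an unshielded non-collider of $\mathcal M$. By induction $D\ast\!\!\to C\leftarrow\!\!\ast D'$, and (C3) applies.

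*Rule $\mathcal R_4$.* Here $\langle Q_0,\dots,Q_m,B,A\rangle$ is discriminating and $Q_m\leftrightarrow B\leftrightarrow A$. Suppose that $C\rightsquigarrow A$. We show that $C\to A$, which by (C2) contradicts $B\circ\!\!-\!\!\ast C$. This is immediate if $C$ lies on the path, since $C$ is then one of $Q_1,\dots,Q_m$. Otherwise, put $Q_{m+1}=B$ and take the least $l\geq0$ such that $Q_j\rightsquigarrow C$ for all $j>l$. Then $l\le m$. Also $Q_l\sim C$, or (C4) would give $B\to C$. If $l\ge1$, then $C\ast\!\!\to Q_l$ by the choice of $l$. If $l=0$, then $Q_0\ast\!\!\to C$ by induction applied to $Q_0\ast\!\!\to Q_1$. In both cases (C4) applies to $\langle Q_0,\dots,Q_l,C\rangle$ and $A$, and gives $C\to A$.

*Rule $\mathcal R_{11}$.* Only a copied tail can face a circle, so $A\in\mathbf S$. Since $A\rightsquigarrow C$ and there is no circle at $A$, we have $A\to C$.

This proves (1). Now take a shortest counterexample to the proposition, so that $k\ge3$ and $U_k\ast\!\!\to U_0$. By (1) and minimality, the walk is uncovered and $U_k,U_1$ are nonadjacent. Repeated use of (C1) gives $U_0\to U_1\to\cdots\to U_k$, contradicting the ancestral property of $\mathcal M$. □

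#### 3.2.3. Proof of Proposition 3

Let $G=H_\prec$. It keeps the non-circle marks of $H$, including the BK. By (O1), every edge of $G$ has an arrowhead at its later end. Hence $G$ has only directed and bi-directed edges, and $A\to B$ in $G$ exactly when $A\prec B$ and $A\rightsquigarrow B$.

**(A) $G$ is ancestral.** Suppose $G$ has a directed path from $A$ to an adjacent vertex $B$. Then $A\prec B$, and $A\rightsquigarrow B$ by Proposition 2. So $A\to B$ in $G$.

**(B) $G$ is maximal.** Otherwise, by Fact 1, $G$ has an inducing path $p=\langle X_0,\dots,X_n\rangle$ with nonadjacent endpoints. Choose $p$ as short as possible and, subject to this, with the sum of the positions of its vertices in $\prec$ as large as possible. We show that $p$ is also inducing in $\mathcal M$, which contradicts Fact 1.

*Claim. Let $0<i<n$ and $Y\notin\{X_0,\dots,X_i\}$. Suppose that $X_i\circ\!\!-\!\!\ast Y$ in $H$, that $X_{i-1}\ast\!\!\to Y$ in $G$, and that every interior vertex $X_j\prec Y$ is a collider on $p$ in $H$. Then for some $l<i$, $\langle X_0,\dots,X_l,Y\rangle$ is a collider path of $G$ with an arrowhead at $Y$.*

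Take the least $l\ge0$ such that $X_j\to Y$ in $G$ for all $l<j<i$. Suppose $X_l,Y$ are nonadjacent. Then $l\le i-2$, and $X_{l+1},\dots,X_{i-1}$ are colliders in $H$, so (C4) gives $X_i\to Y$ in $H$, a contradiction. Thus $X_l\sim Y$. In $G$ this edge has an arrowhead at $Y$, by assumption if $l=i-1$ and by (A) otherwise. If $l\geq1$, it also has an arrowhead at $X_l$, by the choice of $l$. This proves the claim.

*First, $p$ is a collider path in $H$.* If not, let $X_i$ be the $\prec$-first interior vertex with a circle on $p$. Reversing $p$ if necessary, assume that $X_i\circ\!\!-\!\!\ast X_{i+1}$, and also that $X_{i-1}\prec X_{i+1}$ if both marks at $X_i$ are circles. Since $X_i$ is a collider in $G$, we have $X_{i+1}\prec X_i$. Moreover $X_{i-1}\ast\!\!\to X_{i+1}$ in $G$. This follows from (O2) if both marks are circles, and from (C1) and (1) otherwise. The claim with $Y=X_{i+1}$ now gives the shorter inducing path $\langle X_0,\dots,X_l,X_{i+1},\dots,X_n\rangle$, a contradiction.

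*Second, each interior $X_i$ has a directed path to $X_0$ or $X_n$ in $H$.* Let $q$ be a shortest such path in $G$, and let $Y$ be its second vertex. By (A), $q$ is uncovered, so by (C1) it suffices to show $X_i\to Y$ in $H$. Suppose instead that $X_i\circ\!\!-\!\!\ast Y$. By (C1) and (1), $X_{i-1}\ast\!\!\to Y\leftarrow\!\!\ast X_{i+1}$.

If $Y$ lies on $p$, say after $X_i$, the claim shortens $p$. Otherwise, we apply the claim from both ends of $p$ and obtain an inducing path

$$\langle X_0,\dots,X_l,Y,X_r,\dots,X_n\rangle,\qquad l<i<r.$$

Either it is shorter than $p$, or it is $p$ with $X_i$ replaced by the later vertex $Y$. Each case contradicts the choice of $p$.

Since $\mathcal M$ has all the non-circle marks of $H$, the path $p$ is inducing in $\mathcal M$. This proves (B).

**(C) $G$ is Markov equivalent to $\mathcal M$.** We show by induction that a collider with order in either of $G,\mathcal M$ is a collider in $H$ and a collider with order in the other. Fact 2 then completes the proof.

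The unshielded colliders of $\mathcal M$ are marked by $\mathcal R_0$. On an unshielded collider of $G$, the middle vertex cannot have two circles in $H$, by (O2), nor exactly one, by (C1). This settles the base case.

Next, suppose the collider $\langle Q_m,X,Y\rangle$ gets its order from the discriminating path $\langle Q_0,\dots,Q_m,X,Y\rangle$. By induction, $Q_1,\dots,Q_m$ are colliders on this path in $H$. By (C4) they are parents of $Y$ in $H$, so the path is discriminating in $H$. Closure under $\mathcal R_4$ gives $Y\ast\!\!\to X$, and (C2) gives $Q_m\ast\!\!\to X$. All these marks occur in the other MAG, where the collider therefore has order. □

#### 3.2.4. Proof of Proposition 4

We build the order from its last vertex backwards. The following notion locates a vertex that may come last among a set $\mathbf W$ of remaining vertices.

**Definition 4** (free set). Let $\mathbf D\subseteq\mathbf W$. An *exit* of $\mathbf D$ is an edge $D\rightsquigarrow Q$ with $D\in\mathbf D$ and $Q\in\mathbf W\setminus\mathbf D$. A *crossing* of $\mathbf D$ is an uncovered walk

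$$Q\ast\!\!-\!\!\circ D_1\circ\!\!-\!\!\circ\cdots\circ\!\!-\!\!\circ D_m\circ\!\!-\!\!\ast Q',\qquad m\ge1,$$

with all $D_i\in\mathbf D$ and $Q,Q'\in\mathbf W\setminus\mathbf D$, where possibly $Q=Q'$. The set $\mathbf D$ is *free in $\mathbf W$* if it has no crossing and no exit of the form $D\to Q$.

An order is admissible exactly when each singleton $\{V\}$ is free in the set consisting of $V$ and its predecessors.

**Lemma 2.** *Every nonempty set that is free in $\mathbf W$ contains a singleton that is free in $\mathbf W$.*

**Proof.** Let $\mathbf D$ be a minimal nonempty free subset. For $V\in\mathbf W\setminus\mathbf D$, put $\mathbf D_V=\{D\in\mathbf D: D\not\rightsquigarrow V\}$. We show that $\mathbf D_V$ is free.

Consider an exit $D\rightsquigarrow Q$ of $\mathbf D_V$ that is not an exit of $\mathbf D$. Then $Q\in\mathbf D$ and $Q\rightsquigarrow V$, so $Q\circ\!\!-\!\!\ast V$. By Proposition 2, $D$ and $V$ are nonadjacent, and then $D\circ\!\!-\!\!\circ Q$ by (C1). Hence $\mathbf D_V$ has no directed exit. Also, a crossing of $\mathbf D_V$ would become a crossing of $\mathbf D$ on appending $V$ at each end that lies in $\mathbf D$. So $\mathbf D_V$ is free.

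By minimality, $\mathbf D_V$ is $\emptyset$ or $\mathbf D$. That is, if $D\rightsquigarrow V$ for one $D\in\mathbf D$, then this holds for all $D\in\mathbf D$.

Now choose $X\in\mathbf D$ that has no child in $\mathbf D$ in $\mathcal M$. Then $\{X\}$ has no directed exit. Let $Q\ast\!\!-\!\!\circ X\circ\!\!-\!\!\ast Q'$ with distinct $Q,Q'\in\mathbf W$.

- If both lie in $\mathbf D$, the triple is a collider of $\mathcal M$ not marked by $\mathcal R_0$, so $Q\sim Q'$.
- If exactly one does, then $Q\sim Q'$ by the previous paragraph.
- If neither does, then $Q\sim Q'$ because $\mathbf D$ has no crossing.

Thus $\{X\}$ is free. □

**Lemma 3.** *If $A,B\in\mathbf W$ and $A\circ\!\!-\!\!\ast B$, then some nonempty subset of $\mathbf W\setminus\{B\}$ is free in $\mathbf W$.*

**Proof.** We first note that the configurations in $\mathcal R_8$–$\mathcal R_{10}$ occur at no edge $X\circ\!\!-\!\!\ast Y$. For $X\circ\!\!\to Y$, this holds because $H$ is a closure. For $X\circ\!\!-\!\!\circ Y$, any possible directed walk from $X$ to $Y$ closes up through $Y\rightsquigarrow X$, so by Proposition 2 it consists of circle edges. This excludes $\mathcal R_8$ and $\mathcal R_{10}$, and (C5) then excludes $\mathcal R_9$.

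Partition $\mathbf W\setminus\{B\}$ into

$$\mathbf T=\{V: V\to B\},\qquad \mathbf Z=\{V:V\circ\!\!-\!\!\ast B\},\qquad \mathbf N=\{V:V\not\rightsquigarrow B\}.$$

*Case 1: there is no edge $Z\rightsquigarrow N$ with $Z\in\mathbf Z$ and $N\in\mathbf N$.* We show that $\mathbf Z$, which contains $A$, is free. Its exits end in $\mathbf T\cup\{B\}$, and by $\mathcal R_8$ none is directed.

Suppose $\langle Q,D_1,\dots,D_m,Q'\rangle$ is a crossing. It is uncovered and all its vertices are equal or adjacent to $B$, so neither end is $B$. Hence $Q,Q'\in\mathbf T$. By (C5), $q=\langle D_1,\dots,D_m,Q'\rangle$ is a path. It is uncovered and possible directed, and its second vertex is nonadjacent to $Q$. If $Q=Q'$, this is the configuration of $\mathcal R_9$ at $D_1\circ\!\!-\!\!\ast Q$. Otherwise $q$ and $\langle D_1,Q\rangle$ form the configuration of $\mathcal R_{10}$ at $D_1\circ\!\!-\!\!\ast B$. Both are impossible.

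*Case 2: some $Z\in\mathbf Z$ has such an edge.* Fix this $Z$, and let $\mathbf D\neq\emptyset$ be the set of last vertices of walks

$$Z=N_0\rightsquigarrow N_1\rightsquigarrow\cdots\rightsquigarrow N_k,\qquad k\ge1,\quad N_1,\dots,N_k\in\mathbf N. \tag{3}$$

We show that $\mathbf D$ is free. Let $D\rightsquigarrow Q$ be an exit. Then $Q\notin\mathbf N$ and $Q\neq B$, so $Q\in\mathbf T\cup\mathbf Z$. We claim that

$$\text{(i) } D,B\text{ are nonadjacent};\qquad\text{(ii) } Q=Z\text{ or }Z\rightsquigarrow Q;\qquad\text{(iii) } D\circ\!\!-\!\!\circ Q .$$

Take a shortest walk (3) ending at $D$. By Proposition 2, it is an uncovered path. Since $D\rightsquigarrow Q\rightsquigarrow B$, the same proposition shows that none of $N_1,\dots,N_k$ is adjacent to $B$, which gives (i). If $Q=Z$, it also gives $Q\rightsquigarrow D$, and the claim holds. So let $Q\ne Z$.

Suppose some $N_j$ is nonadjacent to $Q$, and take the largest such $j$, so that $j<k$. Then $N_{j+1}\rightsquigarrow Q$ by Proposition 2, and $\langle N_0,\dots,N_{j+1},Q,B\rangle$ is the configuration of $\mathcal R_9$ at $Z\circ\!\!-\!\!\ast B$. Hence every $N_j$ is adjacent to $Q$, and Proposition 2 gives (ii).

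If $N_1\ast\!\!\to Q\leftarrow\!\!\ast Z$, then (C4), applied to $\langle N_1,Q,Z\rangle$ and $B$, would give $Z\to B$. So $Q\rightsquigarrow N_1$ or $Q\rightsquigarrow Z$. Either way Proposition 2 gives $Q\rightsquigarrow D$, which is (iii).

By (iii), $\mathbf D$ has no directed exit, and any crossing $\langle Q,D_1,\dots,D_m,Q'\rangle$ consists of circle edges. By (C5), such a crossing is a path with nonadjacent ends. If $Q\in\mathbf Z$, then by (i) the path $\langle Q,D_1,\dots,D_m,Q',B\rangle$ is the configuration of $\mathcal R_9$ at $Q\circ\!\!-\!\!\ast B$. So $Q\in\mathbf T$, and likewise $Q'\in\mathbf T$. By (ii), $\langle Z,Q\rangle$ and $\langle Z,Q'\rangle$ now form the configuration of $\mathcal R_{10}$ at $Z\circ\!\!-\!\!\ast B$. Hence there is no crossing. □

**Proof of Proposition 4.** Start with $\mathbf W$ equal to the set of all vertices. Repeatedly choose a singleton that is free in $\mathbf W$, place its vertex last among $\mathbf W$, and delete it from $\mathbf W$. Since $\mathbf W$ is free in itself, Lemma 2 always provides a choice, and the resulting order is admissible. While both $A$ and $B$ remain, Lemmas 2 and 3 provide a choice other than $B$. We can therefore delete $A$ before $B$, which gives $B\prec A$.

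It remains to obtain $A\prec B$. If $A\circ\!\!-\!\!\circ B$, exchange the roles of $A$ and $B$. If $A\circ\!\!\to B$, then $B$ is not an ancestor of $A$ in $\mathcal M$, so some topological order of $\mathcal M$ has $A\prec B$. This order satisfies (O1). It also satisfies (O2), since a violation would be an unshielded collider of $\mathcal M$ not marked by $\mathcal R_0$. □

#### 3.2.5. Proof of Theorem 1

By Proposition 1, every non-circle mark of a closure is shared by all MAGs in $\mathcal K$. By Propositions 3 and 4, every circle of a closure takes both values in $\mathcal K$. So it suffices to show that the graph in the theorem is a closure.

For $\mathbf S=\emptyset$, the two statements above say that every closure equals $\mathcal P$. This is Zhang's theorem without selection bias, and it shows that $\mathcal P$ is reached by a derivation. For the given $\mathbf S$, incorporating the BK and applying the orientation rules continues that derivation, because by Proposition 1 each use of $\mathcal R_4'$ is a use of $\mathcal R_4$. At the end no circle remains at $\mathbf S$ and no rule applies, since $\mathcal R_4$ and $\mathcal R_4'$ have the same premise. The final graph is therefore a closure. □

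## 4. Conclusion

We have proved that the orientation rules of Wang, Qin and Zhou are sound and complete for local BK, using only the standard criteria for maximality and Markov equivalence. Locality gives a transitivity property, transitivity makes every admissible order yield a consistent MAG, and the tail rules guarantee enough admissible orders. It would be interesting to know whether vertex orders also shorten the proofs that allow selection variables [3,10].

## Appendix A. Orientation rules with observational data

These are the rules of Zhang [3], omitting $\mathcal R_5$–$\mathcal R_7$, which concern selection bias.

- $\mathcal R_0$: Place the two arrowheads of every unshielded collider of $\mathcal M$.
- $\mathcal R_1$: $A\ast\!\!\to B\circ\!\!-\!\!\ast C$, with $A,C$ nonadjacent, yields $B\to C$.
- $\mathcal R_2$: $A\ast\!\!-\!\!\circ C$, together with $A\to B\ast\!\!\to C$ or $A\ast\!\!\to B\to C$, yields $A\ast\!\!\to C$.
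- $\mathcal R_3$: $D\ast\!\!-\!\!\circ B$, together with $A\ast\!\!\to B\leftarrow\!\!\ast C$ and $A\ast\!\!-\!\!\circ D\circ\!\!-\!\!\ast C$ for nonadjacent $A,C$, yields $D\ast\!\!\to B$.
- $\mathcal R_4$: A discriminating path $\langle Q_0,\dots,Q_m,X,Y\rangle$ with $X\circ\!\!-\!\!\ast Y$ yields $X\to Y$ if $X$ belongs to a fixed set that m-separates $Q_0$ and $Y$ in $\mathcal M$. Otherwise it yields $Q_m\leftrightarrow X\leftrightarrow Y$.

Each remaining rule turns an edge $A\circ\!\!\to B$ into $A\to B$ when the stated configuration is present.

- $\mathcal R_8$: A path $A\to C\to B$.
- $\mathcal R_9$: An uncovered possible directed path $\langle A,U,\dots,B\rangle$ with $U,B$ nonadjacent.
- $\mathcal R_{10}$: Two uncovered possible directed paths from $A$ to two distinct parents of $B$, whose second vertices $U,U'$ are nonadjacent. Either path may be a single edge.
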